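# A Short Proof of the Semidefinite Characterization of the Cross Moment Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the problem of maximizing the expected maximum of random utilities with given mean and covariance. Mishra, Natarajan, Tao, and Teo showed that a semidefinite program gives the optimal value, and that its solution gives the choice probabilities of an optimal distribution. We prove their theorem by observing that the program supplies orthogonal vectors with the same lengths as the indicator functions of a partition. An isometry from the former to the latter produces the optimal utilities. No Schur complement, mixture of normal distributions, or duality is needed, and alternatives of probability zero require no repair of the solution.

The proof covers every covariance matrix, singular or not, when ties may be broken at random. A separate short argument shows that ties for the best alternative have probability zero at an optimum, unless the moments force two utilities to be identical.

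**Index Terms**—Choice probability, cross moment model (CMM), Gram matrix, semidefinite program (SDP).

## I. INTRODUCTION

Suppose a consumer selects one alternative from $N=\{1,\dots,n\}$ and assigns a random utility $U_j$ to alternative $j$. A *choice* for $U=(U_1,\dots,U_n)^T$ is a random index $J\in N$, defined on the same probability space, such that

$$U_J=\max_{k\in N}U_k\quad\text{almost surely}.$$

The *choice probabilities* are the numbers $P(J=j)$. If the best alternative is almost surely unique, they depend only on the distribution of $U$:

$$P(J=j)=P(U_j\ge U_k\ \text{for all }k\in N).\tag{1}$$

Logit and probit models specify this distribution in advance. The Cross Moment Model (CMM) of Mishra, Natarajan, Tao, and Teo [6] specifies only its first two moments, and selects a distribution that maximizes the expected maximum utility. Their main theorem [6, Proposition 1] states that a semidefinite program (SDP) computes both the optimal value and the choice probabilities. The dual program had been used by Boyle and Lin [3] to bound option prices.

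The substance of the theorem is the passage from an SDP solution to a distribution. In [6], each matrix block is divided by its weight and used as the moment matrix of a normal distribution, and these distributions are mixed. Blocks of weight zero must first be merged into other blocks. Bertsimas et al. [2] use a construction of this kind in minimax stochastic optimization. Natarajan and Teo [7] and Padmanabhan et al. [8] prove tightness of smaller programs for more general objectives. For positive definite covariance, Ahipasaoglu et al. [1] reduce CMM to a concave maximization over the simplex. Recently, Unluturk et al. [11] treated maxima of quadratic functions under related moment constraints, starting from rank-one decompositions of the blocks.

In this paper, we obtain the distribution without constructing any conditional distributions. The objective and the moment constraints are inner products in $L^2$, so a single isometry transfers all of them at once.

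The tools are classical. Reading an SDP solution as a Gram matrix is standard (see Goemans and Williamson [4]), as is the fact that a Gram matrix determines its vectors up to isometry [5]. Placing positive semidefinite summands in orthogonal subspaces is the idea behind Naimark's dilation theorem. A related geometric formulation appears in [6, Section II-A], where it is deduced from the theorem. Our contribution is the use of an isometry onto indicator functions to prove the theorem itself.

Section II gives the proof, settles the question of ties, and compares the argument with the mixture construction. Section III presents three examples, and Section IV concludes.

## II. CROSS MOMENT MODEL

Fix $\mu\in\mathbb R^n$ and a symmetric matrix $Q$ such that

$$M=\begin{pmatrix}Q&\mu\\ \mu^T&1\end{pmatrix}\succeq0 .$$

We write $U\sim(\mu,Q)$ if $E[U]=\mu$ and $E[UU^T]=Q$. The condition $M\succeq0$ is necessary for such a $U$ to exist, and it is our only standing assumption. The moment problem is

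$$Z=\sup_{U\sim(\mu,Q)}E\Big[\max_{j\in N}U_j\Big].\tag{2}$$

We use the following notation. The $j$th unit vector of $\mathbb R^n$ is $e_j$, and $\mathbf 1_A$ is the indicator of $A$. The Gram matrix of a list of vectors is the matrix of their inner products. Every positive semidefinite matrix is a Gram matrix, for instance of the columns of its square root. Finally, $L^2$ is the space of square integrable random variables on $[0,1)$ with Lebesgue measure, with inner product $E[fg]$. Thus $U\sim(\mu,Q)$ says exactly that $(U_1,\dots,U_n,1)$ has Gram matrix $M$.

**Proposition 1 (Mishra et al. [6]):** Define

$$
\begin{aligned}
Z_1=\max\quad&\sum_{j\in N}e_j^Tw_j\\
\text{s.t.}\quad&\sum_{j\in N}M_j=M,\\
&M_j=\begin{pmatrix}W_j&w_j\\ w_j^T&y_j\end{pmatrix}\succeq0,\qquad j\in N,
\end{aligned}\tag{3}
$$

where $W_j$ is a symmetric $n\times n$ matrix, $w_j\in\mathbb R^n$, and $y_j\in\mathbb R$. Then $Z=Z_1$. Moreover, for every optimal solution of (3), there are a vector $U$ attaining (2) and a choice $J$ for $U$ with $P(J=j)=y_j$ for all $j$.

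*Proof:* The maximum in (3) exists, since the feasible set is closed, contains $(M,0,\dots,0)$, and is bounded by $0\preceq M_j\preceq M$.

*a) From utilities to matrices.* This step is as in [6]. If $U\sim(\mu,Q)$ and $J$ is a choice for $U$, the matrices

$$M_j=E\left[\mathbf 1_{\{J=j\}}\begin{pmatrix}U\\1\end{pmatrix}\begin{pmatrix}U\\1\end{pmatrix}^{T}\right]$$

are feasible in (3), with objective value $E[U_J]=E[\max_kU_k]$. Hence $Z\le Z_1$.

*b) From matrices to vectors.* Take an optimal solution of (3). Write each $M_j$ as the Gram matrix of vectors $(u_1^j,\dots,u_n^j,t_j)$, placing the lists for different $j$ in mutually orthogonal subspaces of $H=\mathbb R^{n(n+1)}$. Put $u_i=\sum_ju_i^j$ and $t=\sum_jt_j$. By orthogonality,

$$(u_1,\dots,u_n,t)\ \text{has Gram matrix }M,\qquad \langle u_j,t_j\rangle=e_j^Tw_j.\tag{4}$$

*c) From vectors to utilities.* The $y_j$ are nonnegative and sum to one. Split $[0,1)$ into intervals $I_j$ of lengths $y_j$, and let $J=j$ on $I_j$. Both $(t_j)$ and $(\mathbf 1_{I_j})$ are orthogonal families with squared norms $y_j$. Hence there is a linear map $T:H\to L^2$ that preserves inner products and satisfies

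$$Tt_j=\mathbf 1_{I_j},\qquad j\in N.$$

(Normalize the nonzero members of both families. Extend the first to an orthonormal basis of $H$, extend the second to an orthonormal list of the same length in the infinite-dimensional space $L^2$, and map one list to the other.)

Set $U_i=Tu_i$. Since $Tt=1$, it follows from (4) that $U\sim(\mu,Q)$ and

$$Z_1=\sum_{j\in N}\langle u_j,t_j\rangle=E[U_J]\le E\Big[\max_kU_k\Big]\le Z\le Z_1.\tag{5}$$

Equality therefore holds throughout, so $Z=Z_1$ and $U$ is optimal. The nonnegative variable $\max_kU_k-U_J$ has mean zero, so $J$ is a choice for $U$. By construction, $P(J=j)=y_j$. ∎

The proof also gives a geometric description of the model. Call vectors $u_1,\dots,u_n,t_1,\dots,t_n$ in a finite-dimensional Euclidean space a *configuration* if the $t_j$ are pairwise orthogonal and $(u_1,\dots,u_n,\sum_jt_j)$ has Gram matrix $M$.

**Corollary 1:** The maximum of $\sum_j\langle u_j,t_j\rangle$ over all configurations is $Z$. The following sets of vectors coincide:

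1. the choice probabilities $(P(J=j))_j$, where $U$ attains (2) and $J$ is a choice for $U$;
2. the weights $(y_j)_j$ of optimal solutions of (3);
3. the squared norms $(\|t_j\|^2)_j$ of maximizing configurations.

*Proof:* The construction in step c) applies to any configuration, with $y_j=\|t_j\|^2$, and shows that its value is $E[U_J]\le Z$. Step b) gives a configuration of value $Z$. Steps a), b), and c) then show, respectively, that the first set is contained in the second, the second in the third, and the third in the first. ∎

### A. Ties in CMM

The proof in [6] partitions the utility space according to the best alternative and does not discuss ties. We show that the weights $y_j$ are also choice probabilities in the sense of (1), apart from one unavoidable exception.

Call distinct alternatives $j,k$ *duplicates* if $Q_{jj}-2Q_{jk}+Q_{kk}=0$. Equivalently, $U_j=U_k$ almost surely for one, and hence every, $U\sim(\mu,Q)$. There are no duplicates when the covariance matrix $Q-\mu\mu^T$ is positive definite.

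**Proposition 2:** Let $U$ attain (2), and let $j\ne k$. If the event $A=\{U_j=U_k=\max_iU_i\}$ has positive probability, then $j$ and $k$ are duplicates. In particular, if there are no duplicates, the vector $U$ in Proposition 1 satisfies

$$y_j=P(U_j\ge U_i\ \text{for all }i)=P(U_j>U_i\ \text{for all }i\ne j),\qquad j\in N.$$

*Proof:* We rotate $U$ toward an independent copy, a device familiar from Gaussian interpolation [10]. Let $V$ be an independent copy of $U-\mu$. On $A$, let $J\in\{j,k\}$ be an index with the larger value of $V$. Off $A$, let $J$ be the smallest index maximizing $U$. Then $J$ is a choice for $U$. Since $V$ is centered and independent of $U$,

$$E[V_J]=P(A)\,E[\max(V_j,V_k)]=\tfrac12P(A)\,E|V_j-V_k|.$$

For $0<\theta<\pi/2$, the vector $\mu+(U-\mu)\cos\theta+V\sin\theta$ is feasible in (2). Its $J$th coordinate thus has mean at most $Z$. As $E[U_J]=Z$, this gives

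$$E[V_J]\le\frac{1-\cos\theta}{\sin\theta}\,\big(Z-E[\mu_J]\big).$$

Letting $\theta\to0$ shows that $V_j=V_k$ almost surely. Hence $U_j-U_k$ is almost surely constant, and the constant is zero because $P(A)>0$. ∎

### B. Comparison With the Mixture Construction

The shortest form of the mixture argument that we know uses one normal residual common to all scenarios, in the spirit of [7], [8]. One draws $J$ with probabilities $y_j$ and sets

$$U=\frac{w_J}{y_J}+G,\qquad G\sim\mathcal N\Big(0,\ Q-\sum_{j:\,y_j>0}\frac{w_jw_j^T}{y_j}\Big),\tag{6}$$

with $G$ independent of $J$. One must then show that $y_j=0$ forces $w_j=0$, prove by Schur complements that the stated covariance is positive semidefinite, and compute the mean, second moments, and objective value of the mixture. The existence of $G$ itself rests on a factorization of its covariance.

The proof of Proposition 1 shares the upper bound and the closing inequalities with this argument. In between, it keeps only the factorization. The three verifications are replaced by the fact that $T$ preserves inner products.

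Formula (6) is a special case of our construction. It results from completing the normalized indicators in step c) with standard normal variables that are independent of each other and of $J$. Any other orthonormal completion works equally well, so the conditional means and the residual covariance never have to be identified.

## III. EXAMPLES

The first example applies Corollary 1. The other two illustrate the degenerate cases.

*Example 1: Binary Choice:* Let $n=2$, and suppose $d=(Q_{11}-2Q_{12}+Q_{22})^{1/2}>0$. Two vectors whose sum is a unit vector $t$ can be written as $t_1=(t+v)/2$ and $t_2=(t-v)/2$. They are orthogonal exactly when $\|v\|=1$. The value of a configuration is therefore

$$\tfrac12\big(\mu_1+\mu_2+\langle u_1-u_2,v\rangle\big).$$

Since $\|u_1-u_2\|=d$, the unique best $v$ is $(u_1-u_2)/d$. Hence

$$Z=\frac{\mu_1+\mu_2+d}{2},\qquad y_1=\langle t,t_1\rangle=\frac12+\frac{\mu_1-\mu_2}{2d}.$$

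This recovers the known two-variable bound (see [9]). For uncorrelated utilities, it gives the choice probabilities of [6, Corollary 2].

*Example 2: A Nonzero Block of Weight Zero:* Let $\mu=(1,0)^T$, and let every entry of the covariance matrix be $1$. Then $U_1=U_2+1$ almost surely, so $Z=1$. One optimal solution of (3) is

$$M_1=(1,0,1)^T(1,0,1),\qquad M_2=(1,1,0)^T(1,1,0).$$

Here $y_2=0$ but $W_2\ne0$, so the proof in [6] must modify the solution before using it. Our construction uses it as it stands. For orthonormal $a,b$, step b) gives $t_1=a$, $t_2=0$, $u_1=a+b$, and $u_2=b$. Step c) sends $a$ to $1$ and $b$ to some $\eta$ with mean zero and variance one. The result is $U=(1+\eta,\eta)^T$.

*Example 3: Duplicate Alternatives:* Let $n=2$, let $\mu=0$, and let every entry of $Q$ be $1$. Then $U_1=U_2$ almost surely, so the right side of (1) equals one for both alternatives, whereas $y_1+y_2=1$. Thus the hypothesis in the last assertion of Proposition 2 cannot be dropped. For every $p\in[0,1]$, the pair $(pM,(1-p)M)$ is optimal in (3), and Proposition 1 realizes it by breaking the tie in favor of the first alternative with probability $p$.

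## IV. CONCLUSION

We proved the semidefinite characterization of CMM for all feasible first and second moments, using only Gram factorization and the extension of orthonormal families. When no two alternatives are duplicates, the resulting choice probabilities do not depend on a tie-breaking rule.

The isometry reproduces the weights $y_j$, the vectors $w_j$, and the sum of the matrices $W_j$, which is all that CMM uses. It need not reproduce each $W_j$ as a second moment on the event $\{J=j\}$. Objectives with different quadratic pieces, such as those in [11], would therefore need a further argument.
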